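# Probabilistic Combinatorial Optimization with Independent Coefficients: Moment Bounds and a Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest expected optimal value of a 0-1 maximization problem whose $n$ objective coefficients are independent and have prescribed means and variances. When arbitrary dependence is allowed, Bertsimas, Natarajan, and Teo showed that a solver for the deterministic problem suffices to compute the tight bound in polynomial time. We determine what such a solver can achieve under independence. For nonnegative means, a randomized algorithm with polynomially many solver calls approximates the tight bound within a factor $(1+o(1))\sqrt{\tfrac12\ln n}$. For arbitrary means, the same factor applies to the standard deviations. The constant is optimal, since improving it by any fixed fraction requires $\exp(n^{\Omega(1)})$ calls. We also construct a class of polynomially solvable 0-1 problems on which approximation within a small constant times $\sqrt{\log n}$ is NP-hard. Finally, for general marginal moment information with known nonnegative means, we give one feasible product distribution that is within a factor $O(\log n)$ of the worst case for all 0-1 problems simultaneously.

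**Key words.** combinatorial optimization, moments problem, independence, distributionally robust optimization, hardness of approximation

**AMS subject classifications.** 90C27, 90C15, 60E15, 68Q17

## 1. Introduction

Let $X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial problem. We assume throughout that every variable takes both values on $X$. The nominal problem is

$$Z(c)=\max_{y\in X}c'y. \tag{1.1}$$

Suppose that $c$ is random and that only some moments of each $c_i$ are known. Bertsimas, Natarajan, and Teo [6], building on Meilijson and Nadas [16], considered the supremum of $E[Z(c)]$ over all joint distributions with these moments. They proved that it can be computed in polynomial time whenever (1.1) can.

That supremum makes no use of independence, which is the standard assumption in the probabilistic analysis of combinatorial problems. The loss can be large. Take $X=\{\mathbf 0,\mathbf 1\}$, with zero means and unit variances. The worst dependence gives $n/2$, whereas independent coefficients give at most $\sqrt n/2$.

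The problem with independence is old. Hartley and David [14] solved it for the maximum of identically distributed variables, and Devroye [9] derived bounds for project networks. It is not a convex problem, because the expectation is multilinear in the marginal distributions. It is understood when each marginal has a single worst case for all convex functions. This happens when the range and mean are given, possibly with the mean absolute deviation [3, 19]; see [15] for a survey. With a given variance there is no such distribution. Prescribing the covariance matrix describes a different set of distributions, and it leads to NP-hard problems [5]. Bounds on the correlation gap [1] compare dependence with independence for fixed marginals and restricted classes of functions.

We ask what remains of the theorem of [6] when the coefficients are independent. To our knowledge, neither a polylogarithmic guarantee for general $X$ nor an unbounded inapproximability factor was previously known.

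### 1.1. Structure of data uncertainty

Our main model specifies means $\mu\in\mathbb R^n$ and standard deviations $\sigma\in\mathbb R^n_+$, with no restriction on the supports. The tight bound is

$$Z^\perp(\mu,\sigma)=\sup\big\{E[Z(\mu+\xi)]:\ \xi_1,\dots,\xi_n\text{ independent},\ E\xi_i=0,\ E\xi_i^2\le\sigma_i^2\big\}. \tag{1.2}$$

Requiring $E\xi_i^2=\sigma_i^2$ gives the same value, since adding independent centered noise cannot decrease the expectation of a convex function. We write $Z^*(\mu,\sigma)$ for the bound of [6], in which independence is dropped. Section 5 treats general moment information.

For $\kappa\ge1$, we call a number $B$ a *$\kappa$-bound* if

$$Z^\perp(\mu,\sigma)\le B\le Z^\perp(\mu,\kappa\sigma). \tag{1.3}$$

If $\mu\ge0$, then $Z(\mu+\kappa v)\le\kappa Z(\mu+v)$ for all $v$. A $\kappa$-bound then lies between $Z^\perp(\mu,\sigma)$ and $\kappa Z^\perp(\mu,\sigma)$, so it is a $\kappa$-approximation in the usual sense. For $\mu=0$ the two notions coincide.

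A *nominal solver* returns an optimal solution of (1.1) for any given $c$. A *black-box algorithm* has access to $X$ only through such a solver. The general algorithm of [6] is of this kind.

### 1.2. Contributions

(a) We show that the expected optimal value under independent, suitably scaled Student variables with two degrees of freedom is a $\kappa_n$-bound for every $X$, $\mu$, and $\sigma$. Here $\kappa_n=(1+o(1))\sqrt{\tfrac12\ln n}$. A randomized polynomial-time black-box algorithm computes a $(\kappa_n+2)$-bound.

(b) We prove that this factor is optimal, including its leading constant. For every fixed $\gamma>0$, a black-box algorithm needs $\exp(n^{\Omega(1)})$ calls to reach the factor $(1-\gamma)\sqrt{\tfrac12\ln n}$.

(c) We construct a class of polynomially solvable 0-1 problems on which a factor $c_0\sqrt{\ln n}$ is NP-hard to achieve, where $c_0>0$ is a constant. The polynomial-time theorem of [6] therefore has no analogue under independence, even up to a constant factor, unless P = NP.

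(d) For arbitrary marginal moment information with known nonnegative means, we construct a feasible product distribution that is within a factor $O(\log n)$ of the worst case. It does not depend on $X$.

**Table 1.1.** *Best factor for the tight mean-variance bound in polynomial time with a nominal solver.*

| Dependence | Factor | Source |
|---|---|---|
| Arbitrary | $1$ | [6] |
| Independent | $(1+o(1))\sqrt{\tfrac12\ln n}$ | Theorems 3.4 and 4.4 |

Several ingredients are known. Replacing a moment class by its supremum in the convex order is a standard device [18], and the link between Student marginals and the marginal moment model appears in [17]. Hiding one body inside another to defeat an oracle algorithm is familiar from convex geometry [7]. The use of list decoding to pass from oracle bounds to computational hardness follows Dobzinski and Vondrák [10]. The new parts are the approximation guarantees and the hard instances that match (a).

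### 1.3. Structure of the paper

Section 2 introduces the Student bound. Section 3 proves its guarantee and gives the algorithm. Section 4 contains the two lower bounds. Section 5 treats general moments, and section 6 lists the questions that remain.

## 2. General approach

Write $x^+=\max(x,0)$, and let $\circ$ denote the coordinatewise product. Splitting $X$ according to the value of $y_i$ gives

$$Z(c)=Z_i^0(c)+(c_i-d_i(c))^+,\qquad |d_i(c)|\le\sum_{j\ne i}|c_j|, \tag{2.1}$$

where neither $Z_i^0$ nor $d_i$ depends on $c_i$. Thus $Z$ has a single kink in each coordinate.

Let $T_1,\dots,T_n$ be independent with density $\frac12(1+t^2)^{-3/2}$. This is Student's distribution with two degrees of freedom, scaled by $1/\sqrt2$. Integration gives

$$E(T_i-d)^+=\frac{\sqrt{1+d^2}-d}{2},\qquad P(|T_i|>t)=1-\frac{t}{\sqrt{1+t^2}}\le\frac1{2t^2}\quad(t>0). \tag{2.2}$$

Define the *Student bound*

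$$U(\mu,\sigma)=E[Z(\mu+\sigma\circ T)].$$

**Proposition 2.1.** $Z^\perp(\mu,\sigma)\le U(\mu,\sigma)\le Z^*(\mu,\sigma)$.

*Proof.* If $E\xi_i=0$ and $E\xi_i^2\le\sigma_i^2$, then

$$E(\xi_i-d)^+=\frac{E|\xi_i-d|-d}{2}\le\frac{\sqrt{\sigma_i^2+d^2}-d}{2}=E(\sigma_iT_i-d)^+.$$

This is Scarf's inequality [20], and for each $d$ a two-point distribution attains it. By (2.1), replacing $\xi_i$ with $\sigma_iT_i$ does not decrease the expected optimum. Replacing all coordinates in turn proves the first inequality.

Theorem 3.1 of [6] states that $Z^*=\min_d\{Z(d)+\sum_i\sup E(c_i-d_i)^+\}$, where each supremum is over the feasible marginals. The $i$th supremum equals $E(\mu_i+\sigma_iT_i-d_i)^+$. The second inequality now follows from $Z(c)\le Z(d)+\sum_i(c_i-d_i)^+$. ∎

The variables $T_i$ have infinite variance, so they are not feasible in (1.2). The next section measures how much is lost by using them.

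## 3. The approximation guarantee

### 3.1. Rare large deviations

Fix an optimal solution $y^0$ for the objective $\mu$, and put

$$R(v)=Z(\mu+v)-Z(\mu)-v'y^0,\qquad W(t)=Z^\perp(\mu,t\sigma)-Z(\mu).$$

The function $R$ is convex and nonnegative, with $R(0)=0$. Also $W(t)=\sup E[R(t\xi)]$, where the supremum is over the vectors feasible in (1.2). Hence $W$ is convex with $W(0)=0$, and so

$$W(t)+W(t')\le W(t+t'),\qquad aW(t)\le W(at)\qquad(t,t'\ge0,\ a\ge1). \tag{3.1}$$

Let $\theta_i=Z(\mu)-\max\{\mu'y:y\in X,\ y_i\ne y_i^0\}$ be the cost of changing the $i$th decision. If $e_i$ is the $i$th unit vector, then

$$R(xe_i)=\big((1-2y_i^0)x-\theta_i\big)^+. \tag{3.2}$$

Define

$$\Gamma=\sum_{i:\,\sigma_i>0}\frac{\sigma_i^2}{\sigma_i\sqrt n+\theta_i}.$$

Indices with $\sigma_i=0$ are omitted from the sums in the next two proofs.

**Lemma 3.1.** $W(1)\ge3\Gamma/32$.

*Proof.* Put $a_i=2(\sigma_i\sqrt n+\theta_i)$. Let $\xi_i$ take each of the values $\pm a_i$ with probability $\sigma_i^2/(2a_i^2)$, and let it be zero otherwise. These distributions are feasible, and $P(\xi_i\ne0)\le1/(4n)$.

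Consider the disjoint events on which exactly one coordinate is nonzero and has the sign favored by (3.2). Since $R\ge0$,

$$E[R(\xi)]\ge\frac34\sum_i\frac{\sigma_i^2}{2a_i^2}(a_i-\theta_i)\ge\frac3{16}\sum_i\frac{\sigma_i^2}{a_i}=\frac{3\Gamma}{32}.\qquad∎$$

Let $\bar T_i$ be $T_i$ clipped to $[-\sqrt n,\sqrt n]$, and put $\tau=\sigma\circ(T-\bar T)$.

**Lemma 3.2.** *For $0<\epsilon\le1$, we have $\epsilon E[R(\tau/\epsilon)]\le3\Gamma/(8\epsilon)$.*

*Proof.* Let $N_i$ count the nonzero coordinates of $\tau$ other than the $i$th. It is independent of $\tau_i$, and $EN_i\le1/2$ by (2.2).

If $\tau$ has $N\ge1$ nonzero coordinates, then $\tau$ is the average of the $N$ nonzero vectors $N\tau_ie_i$. Convexity and (3.2) give

$$\epsilon R(\tau/\epsilon)\le\sum_i\Big((1-2y_i^0)\tau_i-\frac{\epsilon\theta_i}{1+N_i}\Big)^+.$$

The variable $\tau_i$ is symmetric. By (2.2), it satisfies $E(\tau_i-d)^+\le\sigma_i^2/(4(\sigma_i\sqrt n+d))$ for $d\ge0$. Conditioning on $N_i$, we find that the $i$th term has expectation at most

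$$\frac{\sigma_i^2\,E(1+N_i)}{4\epsilon(\sigma_i\sqrt n+\theta_i)}.$$

Summing over $i$ proves the lemma. ∎

### 3.2. The main result

Put

$$s_n=\sqrt{\ln(1+2\sqrt n)},\qquad \kappa_n=(2+\sqrt{s_n})^2=\sqrt{\tfrac12\ln n}+O\big((\ln n)^{1/4}\big).$$

**Theorem 3.3.** *For every 0-1 problem (1.1), every $\mu\in\mathbb R^n$, and every $\sigma\ge0$,*

$$Z^\perp(\mu,\sigma)\le U(\mu,\sigma)\le Z^\perp(\mu,\kappa_n\sigma).$$

*Proof.* Only the second inequality remains to be shown. The clipped variables are centered, and

$$E\bar T_i^2=\int_0^{\sqrt n}2t\,P(|T_i|>t)\,dt=n-\sqrt{n(n+1)}+\ln(\sqrt n+\sqrt{n+1})\le s_n^2.$$

Set $\lambda=2/\sqrt{s_n}$, $\epsilon=\lambda/(1+\lambda)$, and $V=E[R((1+\lambda)\sigma\circ\bar T)]$. Then $V\le W((1+\lambda)s_n)$.

We have $\sigma\circ T=(1-\epsilon)\cdot(1+\lambda)\sigma\circ\bar T+\epsilon\cdot\tau/\epsilon$. Convexity, Lemmas 3.1 and 3.2, and (3.1) now give

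$$U-Z(\mu)\le V+\frac{3\Gamma}{8\epsilon}\le W((1+\lambda)s_n)+\frac4\epsilon W(1)\le W\Big((1+\lambda)s_n+4+\frac4\lambda\Big). \tag{3.3}$$

The last argument equals $\kappa_n$. ∎

### 3.3. Computing the bound

The quantity $W(1)$ can be tiny in comparison with $\sigma$, so some care is needed in sampling.

**Theorem 3.4.** *Given $\mu$, $\sigma$, and $0<\delta\le1/2$, a randomized polynomial-time black-box algorithm makes $O(n^4\log(1/\delta))$ solver calls and returns a $(\kappa_n+2)$-bound with probability at least $1-\delta$.*

*Proof.* One call finds $y^0$. One further call, with $\mu_i$ shifted by $\pm(\|\mu\|_1+1)$, finds each $\theta_i$. This determines $\Gamma$. If $\Gamma=0$, return $Z(\mu)$.

Any $y\in X$ satisfies $Z(\mu)-\mu'y\ge\frac1n\sum_{i:y_i\ne y_i^0}\theta_i$. Hence

$$R(v)\le\sum_i(|v_i|-\theta_i/n)^+.$$

For $v=(1+\lambda)\sigma\circ\bar T$ we have $|v_i|\le3\sigma_i\sqrt n$. The $i$th term therefore vanishes unless $\theta_i<3\sigma_in^{3/2}$. In that case it is at most $12n^2$ times the $i$th term of $\Gamma$. Thus $0\le R(v)\le12n^2\Gamma$.

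By Hoeffding's inequality, $O(n^4\log(1/\delta))$ samples give an estimate $\hat V$ with $|\hat V-V|\le3\Gamma/32$, with probability at least $1-\delta$. Polynomially many bits per sample suffice, because $R$ is 1-Lipschitz in the $\ell_1$ norm. Return

$$B=Z(\mu)+\hat V+\frac{3\Gamma}{8\epsilon}+\frac{3\Gamma}{32}.$$

By (3.3), $B\ge U\ge Z^\perp(\mu,\sigma)$. By (3.3), Lemma 3.1, and (3.1), $B-Z(\mu)\le W(\kappa_n)+2W(1)\le W(\kappa_n+2)$. ∎

*Remarks.* (a) For $\mu\ge0$, the proof exhibits a nearly extremal distribution. One of two feasible choices of $\xi$, namely $\sigma\circ\bar T/s_n$ and the vector of Lemma 3.1, has $E[Z(\mu+\xi)]\ge U/\kappa_n$.

(b) The Student distribution does not depend on $X$. Suppose that a first-stage decision has a nonnegative cost and determines $X$, $\mu\ge0$, and $\sigma$. A decision that minimizes this cost plus $U$ is within a factor $\kappa_n$ of the best decision against all independent distributions with the given moments.

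## 4. Limits of approximation

In this section $\mu=0$ and $\sigma=\mathbf 1$. We use the sign variables $z=2y-\mathbf 1$. For $S\subseteq\{-1,1\}^n$, let

$$h_S(c)=\max_{z\in S}c'z,\qquad \omega(S)=\sup E[h_S(\xi)],$$

where the supremum is over independent centered $\xi_i$ of variance at most 1. The corresponding 0-1 problem has $Z^\perp(0,\mathbf 1)=\omega(S)/2$. The quantity $\omega$ is monotone under inclusion and additive over Cartesian products.

Both lower bounds rest on one idea. A product of Hamming balls of very different radii has large $\omega$, provided that the distribution of each coefficient is tuned to the ball containing it. If the assignment of coordinates to balls is hidden, a solver query cannot be tuned in this way. Such a query is answered equally well by a second set whose $\omega$ is small.

### 4.1. Three estimates

The first lemma is an inequality of Nemirovski type [11]. An elementary inequality of Delyon [8] supplies the constant that we need.

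**Lemma 4.1.** $\omega(S)\le\sqrt{2n\ln|S|}$.

*Proof.* For all real $x$, we have $e^{x-x^2/6}\le1+x+x^2/3$. Indeed, $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$.

For $\lambda>0$ and $z\in S$, it follows that $E\exp(\lambda z_i\xi_i-\lambda^2\xi_i^2/6)\le e^{\lambda^2/3}$. Multiplying over $i$ and summing over $z$ gives

$$E\exp\big(\lambda h_S(\xi)-\lambda^2\|\xi\|_2^2/6\big)\le|S|e^{n\lambda^2/3}.$$

By Jensen's inequality, $E[h_S(\xi)]\le\lambda^{-1}\ln|S|+n\lambda/2$. Now optimize over $\lambda$. ∎

**Lemma 4.2.** *A Hamming ball $H\subseteq\{-1,1\}^m$ of integer radius $k$, with $1\le k<m$, satisfies $\omega(H)\ge(2\sqrt k-1)\sqrt{m-k}$.*

*Proof.* Let $z$ be the center. Let $-z_i\xi_i$ equal $\sqrt{(m-k)/k}$ with probability $k/m$, and $-\sqrt{k/(m-k)}$ otherwise. These variables have mean zero and variance one.

The number $Q$ of coordinates taking the first value is binomial with mean $k$. We can flip $\min(Q,k)$ of them, and each flip gains $2\sqrt{(m-k)/k}$. Finally, $E[\xi'z]=0$ and $E\min(Q,k)=k-\frac12E|Q-k|\ge k-\frac12\sqrt k$. ∎

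The third lemma is a form of the entropy estimate of Dyer, Füredi, and McDiarmid [12] for random subsets of the cube.

**Lemma 4.3.** *Let $r\ge1$ and $0<\eta\le1/2$. There is a set $D\subseteq\{-1,1\}^n$ with*

$$\ln|D|\le(1+\eta^2)r^2/2+6r+2\ln(n+1)+4$$

*such that $h_D(c)\ge c'v$ for all $c$ and all $v$ with $\|v\|_2\le r$ and $\|v\|_\infty\le\eta$.*

*Proof.* Fix such a $v$ and a vector $c\ne0$. Let $z$ have independent sign coordinates with mean vector $v$, and put $Y=c'(z-v)$.

Each $z_i-v_i$ is bounded by $3/2$ and has variance at least $3/4$. Hence $EY^4\le3(EY^2)^2$, and Hölder's inequality gives $E|Y|\ge\sqrt{EY^2/3}$. Since $\frac12E|Y|=EY^+\le\sqrt{P(Y>0)EY^2}$, we obtain $P(Y>0)\ge1/12$.

The log-likelihood ratio of $z$ with respect to the uniform distribution is $\sum_i\ln(1+v_iz_i)$. Its mean and variance are, respectively,

$$\sum_i\sum_{k\ge1}\frac{v_i^{2k}}{2k(2k-1)}\le\frac{(1+\eta^2)r^2}{2},\qquad \sum_i(1-v_i^2)\operatorname{artanh}^2v_i\le\frac{4r^2}3.$$

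By Chebyshev's inequality, it exceeds its mean by $6r$ with probability at most $1/27$. The half-space $\{z:c'z\ge c'v\}$ therefore has uniform measure at least

$$p=\tfrac1{24}\exp\big(-(1+\eta^2)r^2/2-6r\big).$$

Half-spaces have VC dimension $n+1$, so they cut out at most $2^{(n+1)^2}$ subsets of the cube. By a union bound, $\lceil(n+1)^2/p\rceil$ independent uniform points meet all such subsets of measure at least $p$, with positive probability. Take $D$ to be such a sample. ∎

### 4.2. The sharp threshold

**Theorem 4.4.** *For every $\gamma\in(0,1)$ there is a $\delta>0$ such that the following holds for all large $n$. Suppose that a randomized black-box algorithm returns a $(1-\gamma)\sqrt{\frac12\ln n}$-bound with probability at least $2/3$ on every instance with $n$ variables, $\mu=0$, and $\sigma=\mathbf 1$. Then it makes at least $\exp(n^\delta)$ solver calls in the worst case.*

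*Proof.* Fix a small $\epsilon\in(0,1/4)$. Asymptotic notation refers to $n\to\infty$ with $\epsilon$ fixed. Put $\rho=1+\epsilon$ and

$$K=\Big\lfloor\frac{(1-2\epsilon)\ln n}{2\ln\rho}\Big\rfloor,\qquad\beta_j=\epsilon^2\rho^{-j},\qquad m_j=n^\epsilon\rho^{2j},\qquad k_j=\frac{\beta_jm_j}2\qquad(1\le j\le K).$$

Then $\sum_j\beta_j\le\epsilon$ and $m_j\le n^{1-\epsilon}$. Moreover,

$$\sum_{j,l}\beta_j\beta_l\min(m_j,m_l)=\epsilon^4n^\epsilon\sum_{j,l}\rho^{-|j-l|}\le\epsilon^3(2+\epsilon)Kn^\epsilon=:r_0^2. \tag{4.1}$$

*Step 1: the hidden set.* Independently for each $i$, choose a uniform sign $z_i$ and an independent class $a_i\in\{0,\dots,K\}$, with $P(a_i=j)=\beta_j$ for $j\ge1$. Let $H$ consist of all vectors obtained from $z$ by flipping at most $k_j$ coordinates of each class $j\ge1$ and none of class 0.

We have $\beta_jn\ge\epsilon^2\sqrt n$. By the Chernoff bound, with probability $1-o(1)$ every class $j\ge1$ has size $(1+o(1))\beta_jn$. Also $k_j\to\infty$ and $k_j/(\beta_jn)\to0$, uniformly in $j$. On this event, Lemma 4.2 gives

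$$\omega(H)\ge(2-o(1))\sum_j\sqrt{k_j\beta_jn}=(1-o(1))K\epsilon^2\sqrt{2n^{1+\epsilon}}. \tag{4.2}$$

*Step 2: the visible set.* Put $u=n^{\epsilon/2}$ and $t=\lceil2u/\epsilon^2\rceil$. Take $D$ from Lemma 4.3 with $r=r_0+\sqrt{2u}$ and $\eta=2\epsilon$. Let $S_0$ consist of all vectors within Hamming distance $t$ of $D$.

Since $\ln|S_0|\le\ln|D|+t\ln(n+1)$ and $t\ln n=o(r_0^2)$, Lemma 4.1 gives

$$\omega(S_0)\le(1+o(1))\,r_0\sqrt{(1+4\epsilon^2)n}. \tag{4.3}$$

Using $\ln\rho\le\epsilon$, we obtain from (4.1)–(4.3) that

$$\frac{\omega(H)^2}{\omega(S_0)^2}\ge(1-o(1))\frac{2K\epsilon}{(1+4\epsilon^2)(2+\epsilon)}\ge(1-o(1))\frac{(1-2\epsilon)\ln n}{(1+4\epsilon^2)(2+\epsilon)}. \tag{4.4}$$

We choose $\epsilon$ so small that the right side exceeds $(1-\gamma)^2\cdot\frac12\ln n$ for large $n$.

*Step 3: a fixed query does not see $H$.* We claim that every fixed $c$ satisfies

$$P\big(h_H(c)>h_{S_0}(c)\big)\le e^{-u}. \tag{4.5}$$

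Let $A$ index $t$ largest values of $|c_i|$, and let $b$ be the smallest of these values. If $b=0$, then $h_{S_0}(c)=\|c\|_1$ and the claim is clear. Otherwise let $\hat c$ be $c$ clipped to $[-b,b]$. Write $|\hat c|$ for the vector of its absolute values.

By linear programming duality, for each $j$ there are a number $d_j\ge0$ and a vector $v^j\in[0,1]^n$ with $\|v^j\|_1\le m_j$ such that

$$m_jd_j+\sum_i(|\hat c_i|-d_j)^+=|\hat c|'v^j. \tag{4.6}$$

These depend only on $c$. Set $d_0=\infty$. Bounding the gain from the flips in each class gives

$$h_H(\hat c)\le2\sum_{j=1}^Kk_jd_j+\sum_i\phi_i,\qquad\phi_i=z_i\hat c_i+2(-z_i\hat c_i-d_{a_i})^+. \tag{4.7}$$

The $\phi_i$ are independent, $|\phi_i|\le|\hat c_i|$, and $E\phi_i=\sum_{j\ge1}\beta_j(|\hat c_i|-d_j)^+$. By (4.6), the right side of (4.7) has mean $\sum_j\beta_j|\hat c|'v^j$. Hoeffding's inequality shows that, with probability at least $1-e^{-u}$,

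$$h_H(\hat c)\le|\hat c|'v,\qquad\text{where}\quad v=\sum_j\beta_jv^j+\sqrt{2u}\,\frac{|\hat c|}{\|\hat c\|_2}.$$

Since $(v^j)'v^l\le\min(m_j,m_l)$, (4.1) gives $\|v\|_2\le r$. Since $\|\hat c\|_2\ge b\sqrt t$, we also have $\|v\|_\infty\le2\epsilon$. Apply Lemma 4.3 to $v$ with the signs of $c$ attached. It provides $w\in D$ with $\hat c'w\ge|\hat c|'v$.

Change $w$ on $A$ to agree with the signs of $c$, and call the result $\tilde w\in S_0$. The vector $c-\hat c$ is supported on $A$. Therefore, on the event above,

$$c'\tilde w=\|c-\hat c\|_1+\hat c'\tilde w\ge\|c-\hat c\|_1+h_H(\hat c)\ge h_H(c).$$

This proves (4.5).

*Step 4: indistinguishability.* Fix a solver for $S_0$. Choose a solver for $S_0\cup H$ that gives the same answer whenever $h_H(c)\le h_{S_0}(c)$.

Suppose that the algorithm makes at most $e^u/10$ calls, and run it on $S_0$. Its queries are independent of $H$. By (4.5), with probability at least $9/10$ its run on $S_0\cup H$ with the same random bits is identical. By (4.4), with probability $1-o(1)$ every correct output for $S_0$ is too small for $S_0\cup H$.

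The algorithm thus fails on the random instance $S_0\cup H$ with probability at least $2/3-1/10-o(1)>1/3$. This is a contradiction, so we may take $\delta=\epsilon/3$. ∎

### 4.3. Polynomially solvable problems

We now remove the black-box restriction, at the cost of a constant factor. The hidden set will encode a satisfying assignment of a formula.

We use the following result of Guruswami and Sudan [13]. For every $L$ and $\eta>0$ there is an injective linear map $C:\mathbb F_2^L\to\mathbb F_2^N$, with $N\le(L/\eta)^{O(1)}$, that can be evaluated in time polynomial in $L/\eta$. Within the same time bound, one can list all messages whose codewords agree with a given word in at least $(\frac12+\eta)N$ positions.

We need a version for scores on a larger alphabet, in the spirit of extractor codes [21].

**Lemma 4.5.** *Let $1\le d\le L$ and $\delta>0$. There is a map $\mathcal E:\{0,1\}^L\to(\{0,1\}^d)^N$, with $L\le N\le(L2^d/\delta)^{O(1)}$, that has the following property. Given rational functions $\phi_B:\{0,1\}^d\to[-1,1]$, $B=1,\dots,N$, with uniform averages $\bar\phi_B$, one can list all messages $x$ satisfying*

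$$\sum_B\big(\phi_B(\mathcal E(x)_B)-\bar\phi_B\big)>\delta N. \tag{4.8}$$

*Both the listing and the evaluation of $\mathcal E$ take time polynomial in $L2^d/\delta$ and the input length.*

*Proof.* Take $C$ with $\eta=\delta2^{-d-1}$. Identify messages with the field of order $2^L$, and choose elements $\alpha_1,\dots,\alpha_d$ that are linearly independent over $\mathbb F_2$. Define

$$\mathcal E(x)_B=\big(C(\alpha_1x)_B,\dots,C(\alpha_dx)_B\big).$$

Expand each $\phi_B$ in characters, with coefficients $\hat\phi_B(I)\in[-1,1]$. If (4.8) holds, then some nonempty $I\subseteq\{1,\dots,d\}$ satisfies

$$\sum_B\hat\phi_B(I)(-1)^{C(\alpha_Ix)_B}>\delta2^{-d}N,\qquad\alpha_I=\sum_{l\in I}\alpha_l\ne0.$$

We have $\hat\phi_B(I)=\frac12\int_{-1}^1\operatorname{sgn}(\hat\phi_B(I)-s)\,ds$. Hence the same inequality holds for one of the at most $N+1$ sign words obtained by thresholding these coefficients. Decode each such word for each $I$, divide the results by $\alpha_I$, and keep those that satisfy (4.8). ∎

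**Theorem 4.6.** *There are a constant $c_0>0$ and a class of 0-1 problems with the following properties. The nominal problem is solvable in polynomial time for every rational objective. Approximating $Z^\perp(0,\mathbf 1)$ within a factor $c_0\sqrt{\ln n}$ is NP-hard.*

*Proof.* The problems are indexed by Boolean formulas $\Phi$. Let $\Phi$ have length $\ell$, which we may assume large, and let $m=4^K$ be the least power of 4 with $m\ge\ell$. Choose a power of two $\gamma$ with $1/20<\gamma\sqrt K\le1/10$.

*Step 1: the feasible set.* Put $\beta_j=\gamma2^{-j}$ for $1\le j<K$, and $d=1+K+\log_2(1/\gamma)$. Interpret a symbol $a\in\{0,1\}^d$ as a sign $e$ and a type $j\in\{0,\dots,K-1\}$. Do this so that, for a uniform symbol, the sign is uniform and independent of the type, and type $j\ge1$ has probability $\beta_j$. Let $H_a\subseteq\{-1,1\}^m$ be the Hamming ball with center $e\mathbf 1$ and radius $4^j$ if $j\ge1$, or radius 0 if $j=0$.

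Apply Lemma 4.5 with $L=m^2$ and $\delta=1/(4m)$. The problem has $n=Nm$ coordinates, arranged in $N$ blocks of size $m$. For a message $x$, let

$$H(x)=\prod_{B=1}^NH_{\mathcal E(x)_B}.$$

Let $\mathcal Q\subseteq\{-1,1\}^m$ be a multiset of polynomial size, constructible in polynomial time, whose uniform distribution has four-wise independent uniform coordinates [2]. The fourth moment argument in Lemma 4.3, due to Berger [4], gives $E|q'c|\ge\|c\|_2/\sqrt3$ for $q$ uniform in $\mathcal Q$.

Put $t=\lceil2\delta N\rceil$. Let $S_0$ consist of the vectors for which there is a $q\in\mathcal Q$ such that all but at most $t$ blocks equal $q$ or $-q$. Call a message *satisfying* if its initial bits satisfy $\Phi$. The feasible set is

$$S_\Phi=S_0\cup\bigcup_{x\text{ satisfying}}H(x).$$

*Step 2: the nominal problem.* We first bound the average $\bar h(c)$ of $h_{H_a}(c)$ over symbols, for $c\in\mathbb R^m$. The centers average to zero. The two signs exploit the positive and the negative entries of $c$, respectively. Thus

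$$\bar h(c)\le\sum_j\beta_j|c|'v^j$$

for some 0-1 vectors $v^j$ with at most $2\cdot4^j$ ones. Moreover,

$$\Big\|\sum_j\beta_jv^j\Big\|_2^2\le2\gamma^2\sum_{j,l}2^{-|j-l|}\le6\gamma^2K<\frac1{16}.$$

It follows that

$$\bar h(c)\le\|c\|_2/4. \tag{4.9}$$

Now let $c=(c_1,\dots,c_N)$ be an objective, written in blocks, and put $M_B=\|c_B\|_1$. We can optimize over $S_0$ by enumerating $q$ and freeing the $t$ blocks that gain most. Let $A$ index $t$ largest values of $M_B$, and let $b$ be the smallest of these values. Averaging over $q$ gives

$$h_{S_0}(c)\ge\sum_{B\in A}M_B+\frac1{\sqrt3}\sum_{B\notin A}\|c_B\|_2. \tag{4.10}$$

If $b=0$, then $S_0$ attains $\|c\|_1$ and contains an optimal solution. Otherwise set $\phi_B(a)=h_{H_a}(c_B)/\max(M_B,b)\in[-1,1]$. If a message $x$ does not satisfy (4.8), then (4.9) and (4.10) give

$$
\begin{aligned}
h_{H(x)}(c)&\le\sum_{B\in A}(M_B-b)+b\sum_B\phi_B(\mathcal E(x)_B)\\
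&\le\sum_{B\in A}M_B-bt+b\delta N+\frac{bt}4+\frac14\sum_{B\notin A}\|c_B\|_2\ \le\ h_{S_0}(c).
\end{aligned}
$$

Only the messages listed by Lemma 4.5 can therefore improve on $S_0$. We test each listed message against $\Phi$ and, if it is satisfying, optimize over $H(x)$ by sorting within blocks. This solves the nominal problem in polynomial time.

*Step 3: the gap.* Suppose that $\Phi$ is unsatisfiable, so that $S_\Phi=S_0$. We have $|S_0|\le|\mathcal Q|2^{2N+tm}$, $tm\le N/2+m$, and $N\ge m^2$. Hence $\ln|S_0|\le2N$ for large $m$, and Lemma 4.1 gives

$$\omega(S_\Phi)\le2N\sqrt m.$$

Suppose that $\Phi$ is satisfiable. There are then at least $2^{L-\ell}$ satisfying messages. For each $j\ge1$, apply Lemma 4.5 with $\phi_B$ equal to minus the indicator of type $j$. Since $\beta_j/2>\delta$, only polynomially many messages have fewer than $\beta_jN/2$ blocks of type $j$. Some satisfying message $x$ therefore has at least that many blocks of every type $j\ge1$.

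By Lemma 4.2, a block of type $j$ contributes at least $2^j\sqrt m$. Thus

$$\omega(S_\Phi)\ge\omega(H(x))\ge\tfrac12(K-1)\gamma N\sqrt m.$$

The two cases differ by a factor of at least $(K-1)/(80\sqrt K)$. Since $n$ is polynomial in $m=4^K$, this is $\Omega(\sqrt{\ln n})$. ∎

## 5. General moment information

We return to the general model of [6]. The distribution of $c_i$ lies in a nonempty convex set $\mathbb F_i$, for instance one described by a support and by moment constraints. We assume that all members of $\mathbb F_i$ have the same mean $\mu_i\ge0$ and that $\sup_{F\in\mathbb F_i}E_F|c_i|<\infty$. Let $Z^\perp(\mathbb F)$ be the supremum of $E[Z(c)]$ over independent coefficients with these marginals.

For $F\in\mathbb F_i$ and $\xi_i=c_i-\mu_i$, put

$$O_F(d)=E_F(\xi_i-d)^+-(-d)^+.$$

This function of $d$ is nonnegative and 1-Lipschitz, and it is nonincreasing as $d$ moves away from zero in either direction. It is linear in $F$. Maximizing $O_F(d)$ over $\mathbb F_i$ is the univariate subproblem that [6] solves by semidefinite programming in the piecewise polynomial case.

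Let $F_{i,d}\in\mathbb F_i$ attain at least half of this supremum. Put $a=2\max_iO_{F_{i,0}}(0)$. If $a=0$, all coefficients are constant, so assume $a>0$. With $r=\lceil\log_2n\rceil$, define

$$\mathcal D=\{0\}\cup\{\pm2^ja/n:\ 0\le j\le4r+8\},\qquad M=2|\mathcal D|=16r+38.$$

Let $\tilde F_i\in\mathbb F_i$ be the uniform mixture of the $F_{i,d}$ over $d\in\mathcal D$. Let $\tilde c=\mu+\tilde\xi$ have independent coordinates with these distributions.

**Theorem 5.1.** *Under the assumptions of this section, every 0-1 problem (1.1) satisfies*

$$E[Z(\tilde c)]\le Z^\perp(\mathbb F)\le(3M+1)\,E[Z(\tilde c)].$$

*Proof.* The first inequality holds because $\tilde c$ is feasible. For the second, fix $F_i\in\mathbb F_i$, and write $O_i$ and $\tilde O_i$ for the functions associated with $F_i$ and $\tilde F_i$. By construction, $O_i\le M\tilde O_i$ on $\mathcal D$, and $O_i\le a$ everywhere.

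The function associated with $M\tilde\xi_i$ is $M\tilde O_i(d/M)$. Let $d_{\max}\ge256n^3a$ be the largest point of $\mathcal D$. We claim that

$$O_i(d)\le M\tilde O_i(d/M)+\frac an+a\,\mathbf 1\{|d|>d_{\max}\}. \tag{5.1}$$

If $a/n\le|d|\le d_{\max}$, choose $d'\in\mathcal D$ between $d/2$ and $d$. Then $O_i(d)\le O_i(d')\le M\tilde O_i(d')\le M\tilde O_i(d/M)$. If $|d|<a/n$, use $O_i(d)\le M\tilde O_i(0)$ and the Lipschitz property. If $|d|>d_{\max}$, use $O_i\le a$. This proves (5.1).

Now replace the coordinates of $\xi$ by those of $M\tilde\xi$, one at a time. Each intermediate vector has expected $\ell_1$ norm at most $2nMa$. By Markov's inequality, the kink in (2.1) exceeds $d_{\max}$ in absolute value with probability at most $M/(128n^2)\le1/n$. By (5.1), each replacement decreases the expected optimum by at most $2a/n$. Therefore

$$E[Z(\xi)]\le M\,E[Z(\tilde\xi)]+2a.$$

Jensen's inequality gives $E[Z(\tilde\xi)]\ge E[Z(\tilde\xi_ie_i)]=\tilde O_i(0)$ for each $i$. Hence $a\le M\,E[Z(\tilde\xi)]$, and

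$$E[Z(\mu+\xi)]\le Z(\mu)+E[Z(\xi)]\le Z(\mu)+3M\,E[Z(\tilde\xi)].$$

Finally, $Z(\mu)\le E[Z(\tilde c)]$ by Jensen's inequality, and $Z(\tilde\xi)\le Z(\tilde c)$ because $\mu\ge0$. ∎

## 6. Conclusions and extensions

Under arbitrary dependence, a nominal solver yields the tight mean-variance bound exactly. Under independence, the best factor that it yields in polynomial time is $(1+o(1))\sqrt{\frac12\ln n}$, and a single Student distribution attains this factor for all 0-1 problems. A loss of the same order is unavoidable for some polynomially solvable problems unless P = NP.

Three questions remain open. Our hard instances are constructed for the purpose, so better factors may be possible for assignment problems or project networks. We have not determined the best constant in Theorem 4.6. We also do not know whether the factor $O(\log n)$ in Theorem 5.1 is optimal for general moment information.
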